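# The Exact Memory Cost of Disturbance-resilient Distributed Resource Allocation over Stochastic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory agents need to allocate resources optimally over a stochastic network when every stored variable may be disturbed. We consider nonlinear update rules that are affine in the random link weights and have a steady state unaffected by link failures. We prove that resilience is possible if and only if the agents can store a linear routing of the resources on every topology that may survive. A first-order algorithm attains this bound and converges linearly in mean square.

For one resource and temporary link failures, the minimal memory profiles are exactly the degree sequences of spanning trees. Thus two numbers per agent suffice if and only if the network has a Hamiltonian path. If links may also die unannounced, every agent of a 2-connected network of $n$ agents needs exactly $n-1$ numbers. If at most $\tau$ links die, edge connectivity $2\tau+1$ guarantees that memory proportional to the degree suffices, whereas $2\tau$ does not. Lower bounds are also proved for rules that depend arbitrarily on the link weights.

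## I. Introduction

In distributed resource allocation, agents minimize their total cost while matching total supply to total demand. No agent observes this balance, so most algorithms maintain it as a conserved quantity. The weighted gradient method [2] conserves the total supply, and one disturbance shifts its limit permanently.

Ding, Zhu, Chen and Guan [1] addressed this weakness over stochastic networks. Their deviation-tracking algorithm stores an allocation $x_i$ and a tracker $y_i$ at each agent, and it recovers linearly from disturbances on $x_i$. However, it conserves $\sum_i(y_i-x_i)$, and disturbances on the tracker are excluded from their model. The vulnerability has moved to another variable. This raises the question of what it costs to remove it altogether.

On a fixed network, a few vectors per agent suffice for recovery from arbitrary states [3]–[5]. Ref. [5, Remark 6] observes that known methods of this kind have equilibria that depend on the Laplacian, so each change of topology starts a new transient. The usual remedy for link failures is to keep variables for each neighbor. This is done in flow updating [6], relaxed ADMM [7], ADMM-based gradient tracking [8] and the packet-loss protocol of [5]. Ref. [7, Remark 4] argues informally that edge variables are needed, and [8] suggests using a sparser subgraph to save memory. These works prove no memory lower bound. Their convergence guarantees also do not cover a link that dies without being detected.

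Memory lower bounds for discrete tasks are known in the theory of silent self-stabilization and local certification [9], [10]. Dimension counting for real-valued messages goes back to work on economic mechanisms [11] and distributed computation [12]. We borrow from these areas the idea of splicing equilibria of different instances. To our knowledge, the exact memory required for resilient resource allocation has not been determined, even in the special case of average consensus.

The contributions are as follows.

1. We characterize all memory profiles that admit a resilient algorithm, for every graph, every number of resources and every family of permanent failures (Theorems 1 and 2). The lower bound allows nonlinear dynamics, unlimited messages and full knowledge of the graph and costs. The matching algorithm uses only local gradients.
2. We evaluate the characterization. It gives spanning-tree degrees for temporary failures, block sizes for arbitrary permanent failures, and a sharp connectivity threshold for $\tau$ permanent failures (Theorems 3–5). On a ring with one resource, allowing one dead link raises the memory from $2$ to $n-1$.
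3. We treat rules that depend arbitrarily on the set of working links. The linear lower bounds for permanent failures persist (Proposition 2). Under independent temporary failures, smooth rules can beat the tree bound, but on a tree their recovery time is exponential in the ratio of degree to memory (Theorem 6).

*Notation:* Local vectors $r_i\in\mathbb R^u$, with entries $r_i^l$, are stacked as $r\in\mathbb R^{nu}$. Let $H=\{r:\sum_i r_i=0\}$. We write $\check r$ and $\bar r$ for the orthogonal projections of $r$ onto $H$ and $H^\perp$. The Euclidean and spectral norms are $\|\cdot\|$, and $\|v\|_E=(\mathbb E\|v\|^2)^{1/2}$. A *form* is a real linear function.

## II. Problem Formulation

A group of $n\ge2$ agents allocates $u$ resources by solving

$$\min_{x}\ f(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n x_i=\sum_{i=1}^n d_i. \tag{1}$$

The demand $d_i\in\mathbb R^u$ is a read-only input of agent $i$. The solution is denoted by $x^*(d)$. The choice $f_i=\|\cdot\|^2/2$ gives average consensus.

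**Assumption 1.** Each $f_i$ is $\eta$-strongly convex and has a $\varphi$-Lipschitz gradient.

Communication uses a connected simple graph $G$ with link set $\mathcal E$ and neighbor sets $\mathcal N_i$. For $e=\{i,j\}$, write $w_e=w_{ij}$.

**Assumption 2.** The matrices $W(k)=[w_{ij}(k)]$ are i.i.d., symmetric and doubly stochastic, and take finitely many values. For $i\ne j$, we have $\mathbb E w_{ij}(k)>0$ exactly when $\{i,j\}\in\mathcal E$.

**Assumption 3.** The covariance matrix of $(w_e(k))_{e\in\mathcal E}$ is nonsingular. Equivalently, the possible weight vectors affinely span $\mathbb R^{\mathcal E}$.

Assumption 3 is used only for lower bounds. It holds when links of fixed weight fail independently, when agents drop out independently, and for single-link gossip with occasional idle rounds.

To include permanent failures, fix a family $\mathcal G$ of connected spanning subgraphs of $G$, with $G\in\mathcal G$. In *scenario* $\Gamma\in\mathcal G$, links outside $\Gamma$ always have weight zero, and their weight is moved to the diagonal. The designer knows $\mathcal G$, but the agents are not told $\Gamma$. The setting of [1] corresponds to $\mathcal G=\{G\}$.

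Agent $i$ stores $z_i\in\mathbb R^{m_i}$, and $m_i$ is its *memory*. With $s_i=(d_i,z_i)$, an algorithm has the form

$$\begin{aligned}x_i(k)&=h_i(s_i(k)),\\ z_i(k+1)&=F_i(s_i(k))+\sum_{j\in\mathcal N_i}w_{ij}(k)F_{ij}(s_i(k),s_j(k))+\zeta_i(k).\end{aligned} \tag{2}$$

The maps $h_i,F_i,F_{ij}$ are locally Lipschitz and may depend on the costs and the network law. The disturbance $\zeta(k)$ acts on all stored variables. We require only that $W(k)$ be independent of earlier weights and disturbances.

The algorithm of [1] has the form (2) with $m_i=2u$. Under pairwise gossip with fixed positive weights, every locally Lipschitz pairwise update has this form.

**Definition 1.** Algorithm (2) is *resilient for* $\mathcal G$ if the following conditions hold.

- **(R1)** There is a locally Lipschitz map $d\mapsto z^*(d)$ such that the undisturbed trajectory from $z^*(d)$ in scenario $G$ is nonrandom.
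- **(R2)** There are $C>0$ and $q\in(0,1)$ such that, for every scenario, demand, initial state and disturbance,

$$\|x(k)-x^*(d)\|_E\le Cq^k\|z(0)-z^*(d)\|+C\sum_{t=0}^{k-1}q^{k-1-t}\|\zeta(t)\|_E. \tag{3}$$

Thus exponentially decaying disturbances preserve linear convergence, and bounded disturbances cause bounded errors. These are the properties that [1] studies for disturbances on $x$ alone.

**Remark 1.** Condition (R1) holds if $z^*(d)$ is a locally Lipschitz choice of equilibrium, which need not be unique. It is automatic if the undisturbed state satisfies

$$\|z(k)-z^*(d)\|_E\le Cq^k\|z(0)-z^*(d)\|\quad\text{for all }d,\ z(0). \tag{4}$$

Indeed, take $k$ with $Cq^k\le1/2$ and run a nearby demand $d'$ from $z^*(d)$. In $k$ steps the state moves by at most $L\|d-d'\|$, for some $L$. The triangle inequality gives $\|z^*(d)-z^*(d')\|\le2L\|d-d'\|$. Hence $z^*$ is continuous, and $L$ can then be chosen locally uniformly.

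**Remark 2.** For affine algorithms, our lower bound does not need (R1). We claim no lower bound for nonlinear protocols whose internal variables react to link failures forever, such as polling pointers or timeout counters. Some restriction is needed here, because a hub that polls its neighbors in turn can add their demands in one register.

## III. Algorithm Development

### A. Optimal conditions and routings

**Proposition 1.** *Under Assumption 1, $x^*(d)$ is the unique feasible point at which all local gradients agree. There are $\kappa_1,\kappa_2>0$ such that, for all $i,d,d'$,*

$$\kappa_1\Big\|\sum_j(d_j-d'_j)\Big\|\le\|x_i^*(d)-x_i^*(d')\|\le\kappa_2\Big\|\sum_j(d_j-d'_j)\Big\|. \tag{5}$$

*Proof.* The KKT conditions give $x_i^*=(\nabla f_i)^{-1}(\mu)$, where $\sum_i(\nabla f_i)^{-1}(\mu)=\sum_i d_i$. Each inverse gradient is Lipschitz and strongly monotone, and so is their sum. All these maps are therefore bi-Lipschitz, which gives (5). ∎

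An allocation is feasible when its surplus $r=x-d$ lies in $H$. Feasibility can be certified by flows that carry the surpluses to the deficits.

**Definition 2.** A *routing* on $\Gamma$ consists of forms $R_{ij}^l$ on $H$, one for each resource $l$ and each ordered pair of neighbors in $\Gamma$, such that

$$R_{ij}^l=-R_{ji}^l,\qquad \sum_jR_{ij}^l(r)=r_i^l\quad\text{for all }r\in H. \tag{6}$$

A *routing scheme* for $\mathcal G$ chooses one routing for every $\Gamma\in\mathcal G$. Let $V_i$ be the span of the forms $R_{ij}^l$ over all $j$, $l$ and $\Gamma$. The *load* of agent $i$ is $\ell_i=\dim V_i$.

A tree has a unique routing. Its form $R_{ij}^l$ is the sum of $r^l$ over the side of the link $\{i,j\}$ that contains $i$.

### B. Distributed deviation-auditing method

Fix a routing scheme. By (6), $V_i$ contains the $u$ independent forms $r\mapsto r_i^l$. Extend them to a basis of $V_i$, and collect the additional forms in a map $P_i:H\to\mathbb R^{\ell_i-u}$. Agent $i$ stores $x_i$ and $p_i\in\mathbb R^{\ell_i-u}$, so its memory is $\ell_i$. Let $P$ and $p$ stack the $P_i$ and $p_i$.

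Every $\psi\in V_i$ is a linear combination of the basis forms. Let $\psi[i]$ be the same combination of the entries of $(x_i-d_i,p_i)$. This is agent $i$'s estimate of $\psi$.

For each link $e=\{i,j\}$ with $i<j$, fix a basis of $V_i\cap V_j$. The *audit* $c_e$ lists the differences $\psi[i]-\psi[j]$ over this basis. Thus

$$c_e=A_er+D_ep,\qquad r=x-d,$$

where the constant matrices $A_e,D_e$ involve only agents $i$ and $j$. Audits have two properties.

- **(A1)** If $r\in H$ and $p=Pr$, then all audits vanish.
- **(A2)** If $c_e=0$ on every link of some $\Gamma\in\mathcal G$, then $r\in H$.

For (A1), every estimate $\psi[i]$ equals $\psi(r)$. For (A2), the forms $R_{ij}^l$ of the routing on $\Gamma$ lie in $V_i\cap V_j$, so

$$\sum_i r_i^l=\sum_i\sum_jR_{ij}^l[i]=\sum_{\{i,j\}\in\Gamma}\big(R_{ij}^l[i]-R_{ij}^l[j]\big)=0.$$

**Algorithm 1: Distributed Deviation-auditing Algorithm**

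1. Choose $x_i(0)$ and $p_i(0)$ arbitrarily.
2. At time $k$, exchange gradients and the required estimates over each working link $e$, and compute $c_e(k)$.
3. With $\mathcal L(k)=(I-W(k))\otimes I_u$, update

$$\begin{aligned}x(k+1)&=x(k)-\alpha\sum_e w_e(k)A_e^Tc_e(k)-\alpha\mathcal L(k)\nabla f(x(k)),\\ p(k+1)&=p(k)-\beta\sum_e w_e(k)D_e^Tc_e(k).\end{aligned} \tag{7}$$

This iteration has the form (2). It keeps the two feedback loops of [1], but recomputes the deviation signal from the audits in every round. Storing flows follows [6], and diffusing linear disagreements is related to the sheaf Laplacian method [13].

## IV. Convergence Analysis over Stochastic Networks

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix a routing scheme for $\mathcal G$ and $\beta>0$ with $\beta\|\sum_eD_e^TD_e\|\le1$. For every sufficiently small $\alpha>0$, Algorithm 1 is resilient for $\mathcal G$.*

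*Proof.* By (A1) and Proposition 1, $z^*(d)=(x^*,P(x^*-d))$ is an equilibrium that is Lipschitz in $d$. This proves (R1). Since $\mathcal G$ is finite, it suffices to prove (R2) for one scenario $\Gamma$.

First, we introduce error variables. Let $\Pi$ project orthogonally onto $(\bigcap_{e\in\Gamma}\ker D_e)^\perp$, and set

$$\tilde p=\Pi(p-P\check r),\qquad \xi=(\bar r,\tilde p).$$

By (A1), $c_e=A_e\bar r+D_e\tilde p$ for $e\in\Gamma$. If these audits vanish, (A2) gives $\bar r=0$, and the definition of $\Pi$ then gives $\tilde p=0$. Hence there is $a>0$ such that

$$\sum_{e\in\Gamma}(\mathbb Ew_e)\|c_e\|^2\ge a\|\xi\|^2. \tag{8}$$

Let $J=f(d+\check r)-f(x^*)$, and let $g$ be its gradient with respect to $\check r\in H$. Assumption 1 gives

$$2\eta J\le\|g\|^2\le2\varphi J. \tag{9}$$

Since $\Gamma$ is connected, $g^T(\mathbb E\mathcal L)g\ge\lambda\|g\|^2$ for some $\lambda>0$.

Next, consider one undisturbed step with $\alpha\le1$. Constants in $O(\cdot)$ do not depend on $\alpha$, $d$ or the state. Put

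$$Y=\sum_ew_eA_e^Tc_e,\qquad U=\sum_ew_eD_e^Tc_e,\qquad Q=\sum_ew_e\|c_e\|^2.$$

We have $\Pi U=U$ and $\langle\bar r,Y\rangle+\langle\tilde p,U\rangle=Q$. Since $w_e\le1$, the choice of $\beta$ gives $\beta\|U\|^2\le Q$. Iteration (7) becomes

$$\bar r^+=\bar r-\alpha\bar Y,\qquad \check r^+=\check r-\alpha b,\qquad \tilde p^+=\tilde p-\beta U+\alpha\Pi Pb,$$

where $b=\check Y+\mathcal L\nabla f(x)=\mathcal Lg+O(\|\xi\|)$. Define

$$\Psi=\frac{\|\bar r\|^2}{2\alpha}+\frac{\|\tilde p\|^2}{2\beta}+J.$$

Expanding the squares and using smoothness of $J$, we obtain

$$\begin{aligned}\Psi^+-\Psi\le{}&-Q+\frac\beta2\|U\|^2+\frac\alpha2\|\bar Y\|^2+\frac\alpha\beta\langle\tilde p-\beta U,\Pi Pb\rangle\\&+\frac{\alpha^2}{2\beta}\|\Pi Pb\|^2-\alpha\langle g,b\rangle+\frac{\varphi\alpha^2}{2}\|b\|^2.\end{aligned}$$

Both $Y$ and $U$ are $O(\|\xi\|)$. Taking the expectation over the current weights and using (8), we get, for a constant $K$,

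$$\mathbb E\Psi^+-\Psi\le-\frac a2\|\xi\|^2-\alpha\lambda\|g\|^2+K\big(\alpha\|\xi\|^2+\alpha\|\xi\|\|g\|+\alpha^2\|g\|^2\big).$$

The cross term is at most $\frac a8\|\xi\|^2+\frac{2K^2\alpha^2}{a}\|g\|^2$. Take

$$\alpha\le\min\Big\{1,\ \frac a{8K},\ \frac{\lambda}{2K+4K^2/a}\Big\}.$$

The expected decrease is then at least $\frac a4\|\xi\|^2+\frac{\alpha\lambda}2\|g\|^2$. By (9), $\mathbb E\Psi^+\le q^2\Psi$, where

$$q^2=1-\min\{1/2,\ a\alpha/2,\ a\beta/2,\ \alpha\lambda\eta\}.$$

Finally, (9) shows that $\sqrt J$ is Lipschitz. Thus $\sqrt\Psi$ is Lipschitz in $(x,p)$, with a constant $L$ independent of $d$. With disturbances, Minkowski's inequality gives

$$\|\sqrt{\Psi(k+1)}\|_E\le q\|\sqrt{\Psi(k)}\|_E+L\|\zeta(k)\|_E.$$

The function $\Psi$ vanishes at $z^*(d)$, and $\|x-x^*\|^2\le2\max\{\alpha,1/\eta\}\Psi$. Iterating proves (3). ∎

## V. Memory Required for Resilience

We now show that every resilient algorithm implicitly stores a routing scheme. The first step states that if each link sees a valid steady state, then the balance must be correct.

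**Lemma 1.** *Suppose Assumptions 1–3 hold, and the undisturbed algorithm (2) satisfies either of the following conditions.*

- *(a) Condition (R1) holds, and there is a sequence $\rho_k\to0$ such that $\|x(k)-x^*(d)\|_E\le\rho_k\|z(0)-z^*(d)\|$ for every scenario, $d$ and $z(0)$.*
- *(b) The costs are quadratic, the maps in (2) are affine, and $x(k)\to x^*(d)$ in probability for every scenario, $d$ and $z(0)$.*

*Then there are linear maps $S_i:\mathbb R^{nu}\to\mathbb R^u\times\mathbb R^{m_i}$, of the form $S_i\delta=(\delta_i,Z_i\delta)$, with these properties.*

- *(i) $\ker S_i\subseteq H$.*
- *(ii) Let $\Gamma\in\mathcal G$, and let $\delta^e\in H$ for each link $e$ of $\Gamma$. If $S_i\delta^e=(a_i,v_i)$ for every $i$ and every link $e\ni i$ of $\Gamma$, then $\sum_i a_i=0$.*

The proof is given in Appendix A. Resilience implies (a). Condition (b) assumes no rate and allows internal variables to fluctuate or diverge.

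**Theorem 2.** *Under the hypotheses of Lemma 1, there is a routing scheme for $\mathcal G$ with $\ell_i\le m_i$ for every $i$.*

*Proof.* Let $\widehat V_i$ be the space of forms on $H$ that factor through $S_i$. Since $H$ has codimension $u$ and contains $\ker S_i$,

$$\dim\widehat V_i=\operatorname{rank}(S_i|_H)=\operatorname{rank}S_i-u\le m_i.$$

The spaces $\widehat V_i$ do not depend on the scenario. It therefore suffices to construct, for each $\Gamma$, a routing with $R_{ij}^l\in\widehat V_i$.

Let $\mathcal U=\prod_iS_i(H)$, with elements $s=(s_i)$ and $s_i=(a_i,v_i)$. For a link $e=\{i,j\}$ of $\Gamma$, define the subspace

$$\mathcal U_e=\{s\in\mathcal U:(s_i,s_j)=(S_i\delta,S_j\delta)\text{ for some }\delta\in H\}.$$

Fix a resource $l$. By Lemma 1(ii), the form $s\mapsto\sum_i a_i^l$ vanishes on $\bigcap_e\mathcal U_e$. The annihilator of an intersection of subspaces is the sum of their annihilators. Hence

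$$\sum_i a_i^l=\sum_{e\in\Gamma}\psi_e(s)\quad\text{on }\mathcal U, \tag{10}$$

where $\psi_e$ vanishes on $\mathcal U_e$.

The subspace $\mathcal U_e$ places no restriction on agents outside $e$. Thus $\psi_e(s)=\psi_{ij}(s_i)+\psi_{ji}(s_j)$ for some forms $\psi_{ij},\psi_{ji}$. Define $R_{ij}^l=\psi_{ij}\circ S_i\in\widehat V_i$.

Since $\psi_e$ vanishes on $\mathcal U_e$, we have $R_{ij}^l+R_{ji}^l=0$. Setting $s_i=S_ir$ and all other components to zero in (10) gives $\sum_jR_{ij}^l(r)=r_i^l$. These are the conditions (6). ∎

Unused registers can be set to zero, so Theorems 1 and 2 give the characterization.

**Corollary 1.** *Under Assumptions 1–3, an algorithm that is resilient for $\mathcal G$ with memories $m_1,\dots,m_n$ exists if and only if $\mathcal G$ has a routing scheme with $\ell_i\le m_i$ for all $i$.*

The answer depends neither on the costs nor on the failure probabilities.

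## VI. Memory under Three Failure Models

Assumptions 1–3 hold throughout this section.

### A. Temporary failures

**Theorem 3.** *An algorithm that is resilient for $\{G\}$ with memories $(m_i)$ exists if and only if $G$ has spanning trees $T_1,\dots,T_u$, not necessarily distinct, such that*

$$\sum_{l=1}^u\deg_{T_l}(i)\le m_i\quad\text{for every }i. \tag{11}$$

*Proof.* If the trees exist, route resource $l$ on $T_l$ and apply Corollary 1.

Conversely, take a routing with $\ell_i\le m_i$ and orient the links. The routing defines a linear map $R:H\to\mathbb R^{\mathcal E\times\{1,\dots,u\}}$. Let $\partial$ map link flows to net outflows in $H$. By (6), $\partial R$ is the identity on $H$. In any basis of $H$, the Cauchy–Binet formula gives

$$1=\sum_{|\mathcal T|=u(n-1)}\det\partial_{\mathcal T}\,\det R_{\mathcal T},$$

where $\mathcal T\subseteq\mathcal E\times\{1,\dots,u\}$ selects columns of $\partial$ and rows of $R$. Choose a nonzero term, and let $T_l=\{e:(e,l)\in\mathcal T\}$.

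Since $\partial_{\mathcal T}$ is invertible, no $T_l$ contains a cycle. The total number of their links is $u(n-1)$, so each is a spanning tree. Since $R_{\mathcal T}$ is invertible, the selected forms are independent. Those on links at agent $i$ belong to $V_i$, so there are at most $\ell_i$ of them. This proves (11). ∎

Let $\Delta^*(G)$ be the smallest maximum degree of a spanning tree of $G$.

**Corollary 2.** *For $u=1$, the least uniform memory that permits resilience is $\Delta^*(G)$. Two numbers per agent, the memory used in [1], suffice if and only if $G$ has a Hamiltonian path. Deciding whether they suffice is NP-complete.*

A spanning tree of maximum degree at most $\Delta^*(G)+1$ can be found in polynomial time [14]. One extra number per agent therefore makes the design tractable.

### B. Arbitrary permanent failures

Let $\mathcal G_{\rm all}$ contain all connected spanning subgraphs of $G$. A *block* is a bridge or a maximal 2-connected subgraph, and $|B|$ is its number of vertices.

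We use the $st$-numbering theorem [15]. For any link $\{j,i\}$ of a block, its vertices can be ordered from $j$ to $i$ so that every prefix and every suffix induces a connected subgraph.

**Theorem 4.** *An algorithm that is resilient for $\mathcal G_{\rm all}$ with memories $(m_i)$ exists if and only if*

$$m_i\ge u\sum_{\text{blocks }B\ni i}(|B|-1)\quad\text{for every }i. \tag{12}$$

*In particular, if $G$ is 2-connected, the least memory of every agent is $u(n-1)$.*

*Proof.* Deleting the links of a block $B$ leaves one component for each vertex $j\in B$. Let $\sigma_{B,j}(r)\in\mathbb R^u$ be the sum of $r$ over that component. On $H$, we have $\sum_{j\in B}\sigma_{B,j}=0$.

There are no other linear relations among these forms. To see this, take for each block a zero-sum vector $r^B$ supported on $B$, and put $r=\sum_Br^B$. Every block other than $B$ lies inside one of the components just described. Hence $\sigma_{B,j}(r)=r_j^B$.

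Let $\Sigma_i$ be the span of the forms $\sigma_{B,j}^l$ with $B\ni i$. Its dimension is therefore the right side of (12).

For sufficiency, route along a spanning tree in each scenario. A spanning tree of $G$ is a union of spanning trees of the blocks. The flow on a link of $B$ is thus a sum of forms $\sigma_{B,j}^l$. Consequently $V_i\subseteq\Sigma_i$.

For necessity, take any routing scheme, a block $B\ni i$ and a link $\{j,i\}$ in $B$. Order $B$ as $j=v_1,\dots,v_{|B|}=i$ by the $st$-numbering theorem. For $t<|B|$, join spanning trees of $\{v_1,\dots,v_t\}$ and of its complement in $B$ by the link $\{j,i\}$. Add spanning trees of the other blocks.

The resulting tree is a scenario. Its unique routing has

$$R_{ji}^l=\sigma_{B,v_1}^l+\dots+\sigma_{B,v_t}^l\in V_i.$$

As $t$, $l$ and $B$ vary, these forms span $\Sigma_i$. Thus $\Sigma_i\subseteq V_i$, and Corollary 1 completes the proof. ∎

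### C. A bounded number of permanent failures

For $\tau\ge1$, let $\mathcal G_\tau$ contain the connected spanning subgraphs obtained by deleting at most $\tau$ links.

**Theorem 5.**

- *(i) If $G$ is $(2\tau+1)$-edge-connected, memories $m_i=2u\deg_G(i)$ suffice for resilience for $\mathcal G_\tau$.*
- *(ii) For every $N\ge3$, there is a $2\tau$-edge-connected graph with $N(2\tau+1)$ vertices and maximum degree $2\tau+1$ on which resilience for $\mathcal G_\tau$ requires $\max_i m_i\ge u(N-1)/\tau$.*

*Proof.* (i) Every $2\nu$-edge-connected multigraph has $\nu$ edge-disjoint spanning trees [16]. Doubling the links of $G$ therefore gives $2\tau+1$ spanning trees, with each original link in at most two. Deleting $\tau$ links leaves at least one tree intact. Routing along an intact tree in each scenario gives $\ell_i\le2u\deg_G(i)$.

(ii) Arrange $N$ copies of the complete graph $K_{2\tau+1}$ in a ring. Join consecutive copies by a bundle of $\tau$ links, using each vertex in at most one such link. Every cut splits a copy or crosses two bundles, so it has at least $2\tau$ links.

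Fix the bundle between copies $N$ and $1$, and let $X$ be its $\tau$ endpoints in copy $1$. For $t<N$, delete the bundle between copies $t$ and $t+1$. The fixed bundle is then the only way out of copies $1,\dots,t$. Summing (6) over these copies shows that their total surplus of each resource belongs to $\sum_{i\in X}V_i$. These $u(N-1)$ forms are independent. Hence $\sum_{i\in X}m_i\ge u(N-1)$. ∎

## VII. Arbitrary Local Update Rules

We now replace (2) by

$$x_i=h_i(s_i),\qquad z_i(k+1)=F_i\big(W(k);\,s_i(k),\,(s_j(k))_{j:w_{ij}(k)>0}\big). \tag{13}$$

Such a rule may, for example, wait until several links work simultaneously. Call $s=(d,z)$ a *rest point* if it is fixed by every update that can occur in any scenario.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, and (13) gives $x(k)\to x^*(d)$ in probability for every scenario, $d$ and $z(0)$. Suppose also that rest points can be chosen continuously in $d$.*

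- *(i) If $G$ is 2-connected and $\mathcal G=\mathcal G_{\rm all}$, the values $(s_i,s_j)$ of any two neighbors at a rest point determine all demands. Moreover, $m_i+m_j\ge u(n-2)$.*
- *(ii) On the graph of Theorem 5(ii), with $\mathcal G=\mathcal G_\tau$, we have $\max_i m_i\ge uN/(2\tau)$.*

*Proof.* A rest point has optimal output. Suppose two rest points $s,s'$ agree on a nonempty set $X$ of agents. By (5), they have the same total demand, and hence the same output.

Let $A$ be a set of agents such that, in some scenario, every link leaving $A$ has both ends in $X$. Use $s$ on $A$ and $s'$ elsewhere. In that scenario, each agent sees only values belonging to one of the two rest points. The spliced state is therefore fixed, and its output is unchanged. Convergence and (5) force $\sum_{i\in A}d_i=\sum_{i\in A}d'_i$.

For (i), take $X=\{i,j\}$ and let $A$ range over the prefixes in the proof of Theorem 4. This gives $d=d'$. Thus $d\mapsto(s_i,s_j)$ is a continuous injection of $\mathbb R^{nu}$ into $\mathbb R^{2u+m_i+m_j}$. Invariance of domain gives the bound.

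For (ii), let $X$ consist of all $2\tau$ endpoints of the fixed bundle, and let $A$ range over the unions of copies $1,\dots,t$. Each copy has one vertex that lies in no bundle. Vary only the demands of these $N$ vertices. The stored states on $X$ determine those demands, so $\sum_{i\in X}m_i\ge uN$ in the same way. ∎

Part (i) also has a consequence for privacy. Demands are regarded as private in [1], but in this failure model any two neighbors can jointly determine all of them.

Under temporary failures, waiting for simultaneous links can save memory. The next theorem bounds the resulting recovery rate.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold, $u=1$ and $\mathcal G=\{G\}$. Let links work independently with probability $\theta\in(0,1)$. Consider a rule (13) that is continuously differentiable in the states and demands, satisfies (4) with $q<1$, and has optimal output at $z^*(d)$.*

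*Let $X$ be a set of agents with total memory $M\ge1$. Suppose $G-X$ has $\omega\ge3M$ components, and each agent of $X$ has at most $\mu$ links into any one component. Then*

$$1-q^2\le|X|\,M\,\big(1-(1-\theta)^\mu\big)^{\lfloor\omega/M\rfloor-1}. \tag{14}$$

The proof is given in Appendix B.

**Remark 3.** On a tree, an agent with memory $m$ and degree $\Delta\ge3m$ forces

$$\frac1{1-q^2}\ge\frac1m\,\theta^{\,1-\lfloor\Delta/m\rfloor}.$$

For average consensus on a star, the exponent is sharp up to an additive two. The hub splits the leaves into $m$ groups of size at most $\lceil\Delta/m\rceil$. It overwrites a group's stored demand total whenever all links to that group work. Each leaf copies the hub's output whenever its link works. This gives (4) for every $q^2>1-\theta^{\lceil\Delta/m\rceil}$.

## VIII. Examples

The table gives the least uniform memory for one resource and $n\ge4$. The entries are exact values from Theorems 3 and 4.

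| Network | Temporary failures | Arbitrary permanent failures |
|---|---|---|
| Path | $2$ | $2$ |
| Ring | $2$ | $n-1$ |
| Rectangular grid, both sides at least $2$ | $2$ | $n-1$ |
| Complete graph | $2$ | $n-1$ |
| Star | $n-1$ | $n-1$ |
| $K_{a,n-a}$, $2\le a\le n/2$ | $\lceil(n-1)/a\rceil$ | $n-1$ |

On a path, an interior agent $i$ stores $x_i$ and an estimate $p_i$ of the surplus to its left. The audit between consecutive interior agents is

$$c_{\{i,i+1\}}=p_i+x_i-d_i-p_{i+1}.$$

The same routing serves a ring whose failures are temporary. If any one link may die, however, agent $i$ must store the surplus of every proper arc starting at $i$. These are $n-1$ independent quantities. Keeping one variable per neighbor is therefore more than necessary on a complete graph with temporary failures, and far from sufficient on a large ring with one possible dead link.

## IX. Conclusion

We determined the memory required for resource allocation to recover from disturbances on all stored variables over stochastic networks. Within the class (2), a resilient algorithm must store a routing for every topology that may survive, and this information is also sufficient. The condition reduces to spanning-tree degrees for temporary failures and to block sizes for arbitrary permanent failures.

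The routing scheme is designed offline, and the rate in Theorem 1 has not been optimized. The best rate for a given memory profile remains open, as does a combinatorial formula for the minimal loads of $\mathcal G_\tau$ on a general graph.

## Appendix A: Proof of Lemma 1

*Case (a).* Let $s^*(k;d)$ be the nonrandom trajectory from $(d,z^*(d))$. Its output is $x^*(d)$ at all times. The next state is the same for all possible weights, so Assumption 3 gives

$$F_{ij}\big(s_i^*(k;d),s_j^*(k;d)\big)=0\quad\text{for every link, }k\text{ and }d. \tag{15}$$

By Rademacher's theorem, $z^*$ is differentiable at some $d^\circ$. Let $Z_i$ be the derivative of $z_i^*$ there.

If $S_i\delta=0$, the local Lipschitz property of $h_i$ gives $x_i^*(d^\circ+t\delta)-x_i^*(d^\circ)=o(t)$. By (5), $\delta\in H$. This proves (i).

For (ii), run scenario $\Gamma$ with demand $d^\circ+ta$ from the state $z^*(d^\circ)+tv$. We claim that, for each fixed $k$ and every realization,

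$$s_i(k)=s_i^*(k;d^\circ+t\delta^e)+o(t)\quad\text{for every link }e\ni i\text{ of }\Gamma. \tag{16}$$

For $k=0$, this follows from differentiability. If it holds at time $k$, then (15) shows that every link term in (2) is $o(t)$. Applying the locally Lipschitz map $F_i$ gives (16) at time $k+1$.

Since $\delta^e\in H$, we have $x^*(d^\circ+t\delta^e)=x^*(d^\circ)$. Thus $x(k)=x^*(d^\circ)+o(t)$, uniformly over the finitely many realizations. For small $t>0$, the initial state is within $Kt$ of $z^*(d^\circ+ta)$, where $K$ is independent of $k$. Condition (a) and (5) yield

$$\kappa_1t\Big\|\sum_i a_i\Big\|\le\rho_kKt+o(t).$$

Divide by $t$, let $t\downarrow0$, and then let $k\to\infty$. This proves (ii).

*Case (b).* Write the update of $s=(d,z)$ as

$$\Phi_w(s)=\Phi_0(s)+\sum_ew_eF^e(s).$$

The map $\Phi_0$ acts separately on each agent, and $F^e$ depends only on the endpoints of $e$. Let $\Lambda$ be the set of $(d,z)$ whose output is exactly $x^*(d)$ after every finite sequence of weights possible in scenario $G$, including the empty sequence. Since $x^*$ is affine, $\Lambda$ is defined by affine equations.

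First, every $d$ occurs in $\Lambda$. Otherwise, finitely many of these equations in $z$ are inconsistent. There is then $\varepsilon>0$ such that every $z$ violates one of them by at least $\varepsilon$. Each corresponding weight sequence has positive probability. From any time onward, an output error of at least $\varepsilon$ therefore occurs within a fixed number of steps, with probability bounded below. This contradicts convergence in probability.

We can thus choose an affine map $d\mapsto s^*(d)=(d,z^*(d))\in\Lambda$. Let $S_i$ be the linear part of $s_i^*$. Property (i) follows as in case (a).

The set $\Lambda$ is invariant under $\Phi_w$ for the possible weights. By Assumption 3 and affinity in $w$, it is invariant for all $w\in\mathbb R^{\mathcal E}$.

Let $\Lambda_0$ be the space of differences of points of $\Lambda$ with equal demands. The linear part of each $\Phi_w$ preserves $\Lambda_0$, and adding an element of $\Lambda_0$ does not change the output. Taking $w$ to be zero and a unit vector also shows that $F^e(s)\in\Lambda_0$ for $s\in\Lambda$.

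For (ii), start scenario $\Gamma$ at $s(0)=s^*(0)+(a,v)$. On the endpoints of $e$, this state agrees with $s^*(\delta^e)$. Therefore $\Phi_0^k(s(0))$ agrees there with $\Phi_0^k(s^*(\delta^e))\in\Lambda$. It follows that $\Phi_0^k(s(0))$ has output $x^*(0)$, and that $F^e(\Phi_0^k(s(0)))\in\Lambda_0$ for all $e\in\Gamma$.

By induction, $s(k)-\Phi_0^k(s(0))\in\Lambda_0$. The output thus remains $x^*(0)$, while the demand is $a$. Convergence and (5) give $\sum_i a_i=0$. ∎

## Appendix B: Proof of Theorem 6

The argument of Remark 1 shows that $z^*$ is locally Lipschitz. Let $Z$ be its derivative at a point $d^\circ$ of differentiability. Lemma 1(i) holds with the same proof.

Let $A_W$ and $B_W$ be the Jacobians of the update with respect to $z$ and $d$ at $(d^\circ,z^*(d^\circ))$. Their off-diagonal $(i,j)$ blocks vanish unless the link $\{i,j\}$ works. Since every update fixes $z^*(d)$, we have $(I-A_W)Z=B_W$. Linearizing (4) at fixed $k$ gives

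$$\mathbb E\|A_{W(k-1)}\cdots A_{W(0)}y\|^2\le C^2q^{2k}\|y\|^2. \tag{17}$$

In particular, $(\mathbb EA_W)^k\to0$. Thus $Q=I-\mathbb EA_W$ is invertible, and $QZ=B$ with $B=\mathbb EB_W$. We will construct a nonzero vector that is fixed by most of the matrices $A_W$.

*Step 1: local responses.* Call a component $K$ of $G-X$ *regular* if its diagonal block $Q_{KK}$ is invertible. For each other component, choose a nonzero null vector of $Q_{KK}$ and extend it by zero. The images of these vectors under $Q$ are independent and supported on $X$. Hence at least $\omega-M$ components are regular.

For regular $K$, let $e_K$ be a unit demand at one agent of $K$. Let $v_K$ be supported on $K$ and solve $Q_{KK}v_K=(Be_K)_K$. Define

$$\pi_K=Qv_K-Be_K,\qquad \gamma_K(W)=(I-A_W)v_K-B_We_K.$$

The vector $\pi_K$ is supported on $X$, so these vectors span at most $M$ dimensions. The vector $\gamma_K(W)$ is supported on $K\cup X$. Its block at $i\in X$ vanishes if $i$ has no working link into $K$.

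If $\sum_Kb_K\pi_K=0$, invertibility of $Q$ gives $\sum_Kb_Kv_K=Z\sum_Kb_Ke_K$. Therefore

$$\sum_Kb_K\pi_K=0\quad\Longrightarrow\quad\sum_Kb_K\gamma_K(W)=0\ \text{ for every }W. \tag{18}$$

*Step 2: disjoint bases.* Put $\nu=\lfloor\omega/M\rfloor-1\ge2$. The rank of a set of regular components means the rank of their vectors $\pi_K$. Since $\omega-M\ge\nu M$, there is an inclusion-minimal nonempty set $\mathcal Y$ with $|\mathcal Y|\ge\nu\operatorname{rank}\mathcal Y$. By minimality,

$$|\mathcal Y\setminus\mathcal Y'|\ge\nu(\operatorname{rank}\mathcal Y-\operatorname{rank}\mathcal Y')\quad\text{for all }\mathcal Y'\subseteq\mathcal Y.$$

Edmonds' base-packing theorem [17] states that this condition is equivalent to the existence of $\nu$ disjoint bases in $\mathcal Y$.

Call $W$ *good* if, for every $i\in X$, the members of $\mathcal Y$ with no working link to $i$ have the same rank as $\mathcal Y$. For fixed $i$, distinct components have a working link to $i$ independently, each with probability at most $\vartheta=1-(1-\theta)^\mu$.

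Reveal the disjoint bases one at a time, keeping their members with no working link to $i$. If the kept members have rank deficit $t$, the next basis contains $t$ members that are independent modulo their span. Each is lost with probability at most $\vartheta$. The expected deficit thus shrinks by a factor $\vartheta$ per basis. Markov's inequality and a union bound give

$$\mathbb P\{W\text{ is not good}\}\le|X|M\vartheta^\nu. \tag{19}$$

*Step 3: an undetected error.* Fix $K\in\mathcal Y$. We show that $\gamma_K(W)=0$ for every good $W$.

Some basis omits $K$, because $\nu\ge2$. By (18), $\gamma_K(W)$ is a combination of vectors $\gamma_{K'}(W)$ with $K'\ne K$. Its block on $K$ is therefore zero.

For $i\in X$, goodness and (18) express $\gamma_K(W)$ using only components with no working link to $i$. Its block at $i$ is therefore also zero.

Hence $y=v_K-Ze_K$ satisfies $A_Wy=y$ for every good $W$. Moreover, $y\ne0$. Otherwise $S_ie_K=0$ for $i\in X$, although $e_K\notin H$, contradicting Lemma 1(i).

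Applying (17) to $y$ gives $\mathbb P\{W\text{ is good}\}^k\le C^2q^{2k}$ for every $k$. Thus $q^2\ge\mathbb P\{W\text{ is good}\}$, and (19) proves (14). ∎
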